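\documentclass[12pt,a4paper]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,lmodern}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[shortlabels]{enumitem}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\tmax}{t_{\max}}

\begin{document}

\title{Explosion and loss of determinism in the large-sample limit of infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
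\maketitle

\begin{abstract}
\citet{DD24b} proved that, as the sample grows, infinitesimal gradient boosting converges almost surely to the solution of a population differential equation, on the maximal interval of existence $[0,\tmax)$ of that solution. They left open whether $\tmax$ can be finite for the cross-entropy loss. We show that it can, for every tree depth and in every dimension $p\geq3$. We then show that their law of large numbers cannot be extended beyond $\tmax$, even in the sense of pointwise convergence in probability. For boosting with stumps, we construct a distribution with a smooth Bayes predictor such that, at every time in an arbitrarily long interval following $\tmax$, the predicted probability at a fixed atom has a variance bounded away from zero as the sample size tends to infinity. The randomness comes from a bounded number of observations, whose influence the dynamics amplifies to order one.
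\end{abstract}

\textbf{Keywords:} gradient boosting, large sample theory, finite-time explosion, spontaneous stochasticity.

\textbf{MSC 2020 subject classifications:} primary 62G05; secondary 60F15, 34G20.

\tableofcontents

\section{Introduction}

Gradient boosting \citep{F01} builds a predictor by adding up many shrunken regression trees, whose leaf values are commonly computed by one Newton step. \citet{DD24a} showed that, for softmax gradient trees, the algorithm approaches the solution $(\hat F^n_t)_{t\geq0}$ of a differential equation when the learning rate vanishes. This solution, called infinitesimal gradient boosting, depends on a sample of size $n$. In \citet{DD24b}, the same authors proved a law of large numbers: $\hat F^n_t$ converges almost surely to the solution $\hat F_t$ of a population equation. The theory has since been recast in a reproducing kernel Hilbert space \citep{DDD25} and complemented by a central limit theorem \citep{DD26}, based on a perturbation theory for vector fields whose solutions exist for all time.

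The law of large numbers holds on the interval $[0,\tmax)$ where the population solution exists. For the squared error and the exponential loss, \citet[Lemma~2.12]{DD24b} obtain $\tmax=\infty$. For cross-entropy, the standard loss in classification, they leave the question open. The restriction looks technical. The loss is convex, the residuals are bounded, the test error decreases, and the empirical process is defined at all times. Even if the supremum norm of $\hat F_t$ exploded, one could expect $\hat F^n_t$ to keep a deterministic limit in a weaker topology.

The aim of this paper is to show that the restriction is necessary. We first prove that $\tmax$ can be finite, whatever the parameters of the trees (Theorem~\ref{thm:explosion}). Our main result (Theorem~\ref{thm:main}) is an example in which determinism is lost exactly at $\tmax$. Before that time the empirical predictors converge uniformly. Immediately after it, their value at a fixed point of positive probability remains random, however large the sample.

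Both effects come from the denominator of the Newton step. That this denominator can be dangerously small has been known since LogitBoost \citep{FHT00}, and \citet{ZFCG26} give a finite sample on which Newton boosting with unit step diverges for the loss $\sqrt{1+z^2}$. That divergence is caused by the step size, whereas our examples concern the limit of vanishing steps. Our methods owe more to the study of singularities in evolution equations. Theorem~\ref{thm:explosion} uses a weighted linear functional, in the manner of \citet{K63}. Engineering a cascade of ever faster stages is an idea we take from \citet{T16}. The return of small-scale errors to large scales in finite time was predicted by \citet{L69} and is now called spontaneous stochasticity; see \citet{DMR20} and \citet{MR22} for rigorous model examples. We are not aware of an earlier instance in boosting. Here the algorithm is given, the only noise is that of i.i.d.\ sampling, and only the data distribution is ours to choose.

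Section~\ref{sec:main} recalls the model and states the results. Section~\ref{sec:prelim} introduces the distribution used in the main theorem, together with some preliminary lemmas. The main proofs are in Section~\ref{sec:proofs}, and two probabilistic lemmas are proved in Appendix~\ref{sec:app}.

\section{Setting and main results}\label{sec:main}

\subsection{Setting and notation}

\textbf{Classification with cross-entropy}. The pair $(X,Y)$ takes values in $[0,1]^p\times\{0,1\}$ and has law $\P$. The empirical law of $n$ independent copies is $\P_n$. The loss is $L(y,z)=-yz+\log(1+e^z)$, and $\sigma(z)=1/(1+e^{-z})$ turns a prediction into a probability. For a law $\mu$, a predictor $F$ and a set $A\subset[0,1]^p$, write
\begin{gather*}
M(A)=\mu(x\in A),\qquad R(A)=\mu\big[(y-\sigma(F(x)))\1_A(x)\big],\\
H(A)=\mu\big[\sigma'(F(x))\1_A(x)\big].
\end{gather*}

\textbf{Softmax gradient trees}. The parameters are a depth $d\geq1$, a number of proposals $K\geq1$, and $\beta\in[0,\infty)$. To split a cell, one draws $K$ independent proposals. Each consists of a uniform coordinate and a uniform threshold on the corresponding side of the cell; points on the threshold go to the lower part. A proposal with parts $A',A''$ has score
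\[
\Delta=R(A')^2/M(A')+R(A'')^2/M(A''),
\]
where $0/0=0$. One proposal is kept, with probability proportional to $e^{\beta\Delta}$. After $d$ rounds of splitting, starting from $[0,1]^p$, each leaf $A$ receives the value $R(A)/H(A)$. The expectation of this random function is denoted by $\mathcal T_\mu(F)$. We write $Q_0$ for the law of the splits when $\beta=0$.

\textbf{Infinitesimal gradient boosting}. If $0<\mu[y]<1$, the boosting equation for $\mu$ is
\begin{equation}\label{eq:ode}
\frac{\rmd}{\rmd t}F_t=\mathcal T_\mu(F_t),\qquad F_0\equiv\sigma^{-1}(\mu[y]).
\end{equation}
Its solution is $\hat F_t$ for $\mu=\P$ and $\hat F^n_t$ for $\mu=\P_n$. (Set $\hat F^n=0$ if all the labels in the sample agree.) We use the following known facts, numbered as in the arXiv version of their source.

\begin{theorem}[{\citealp[Theorem~2.13 and Propositions~2.11, 2.14, 2.15, 3.4]{DD24b}}]\label{thm:DD}~
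\begin{enumerate}[(i)]
\item For the supremum norm, $\mathcal T_\mu$ is bounded and Lipschitz on bounded sets. Equation~\eqref{eq:ode} has a unique maximal solution, defined on $[0,\tmax(\mu))$.
\item Along this solution, $\mu[L(y,F_t(x))]$ is non-increasing and $R([0,1]^p)=0$.
\item For every $T<\tmax:=\tmax(\P)$, almost surely $\sup_{t\leq T}\|\hat F^n_t-\hat F_t\|_\infty\to0$.
\end{enumerate}
\end{theorem}

All the laws below are purely atomic, so $\mathcal T_\mu(F)$ depends only on the values of $F$ at the atoms. By (i), if $\tmax(\mu)<\infty$ then these values are not uniformly bounded on $[0,\tmax(\mu))$. An empirical law never explodes. Indeed, the training error is at most $\log2$ and $|y-\sigma(z)|/\sigma'(z)=e^{L(y,z)}$, so all leaf values are bounded by $2^n$.

\subsection{Explosion of the population limit}

Our first result answers the question raised after Lemma~2.12 of \citet{DD24b}.

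\begin{theorem}\label{thm:explosion}
For all $p\geq3$, $d\geq1$, $K\geq1$ and $\beta\geq0$, there is a law $\P$ such that $\tmax<\infty$.
\end{theorem}

Explosion of the supremum norm does not by itself end the dynamics. Suppose that $X$ takes its values in a countable set $\mathcal X$ of atoms. For $x\in\mathcal X$, the quantity $\mathcal T_\P(F)(x)$ makes sense even for unbounded $F$, because a leaf containing $x$ has $|R|\leq1$ and $H\geq\P(X=x)\sigma'(F(x))$. Call $F\in\mathcal C([0,\infty),\mathbb R)^{\mathcal X}$ a \emph{pointwise solution} if
\[
F_t(x)=\hat F_0+\int_0^t\mathcal T_\P(F_s)(x)\,\rmd s,\qquad x\in\mathcal X,\ t\geq0.
\]
We use the topology of locally uniform convergence in $t$ for each $x$.

\begin{proposition}\label{prop:compact}
Assume that both labels have positive probability at each $x\in\mathcal X$. Almost surely, the sequence $(\hat F^n)_{n\geq1}$ is relatively compact, and each of its limit points is a pointwise solution that agrees with $\hat F$ on $[0,\tmax)$.
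\end{proposition}

The population solution can therefore be continued for all time. If the continuation were unique, the law of large numbers would extend with it.

\subsection{Failure of the law of large numbers after the explosion}

\begin{theorem}\label{thm:main}
There is a universal integer $p_0$ with the following property. Let $d=1$, $p\geq p_0$, $K\geq1$, $\beta\geq0$ and $D>0$. There exist a purely atomic law $\P$, with a Bayes predictor of class $C^\infty$ on $[0,1]^p$, and a point $x_\star$ with $\P(X=x_\star)>0$, such that $\tmax<\infty$ and, for every $t\in(\tmax,\tmax+D]$:
\begin{enumerate}[(i)]
\item there is $c>0$ such that
\[
\liminf_{n\to\infty}\ \inf_{z\in\mathbb R}\ \mathbb P\Big(\big|\sigma(\hat F^n_t(x_\star))-z\big|\geq c\Big)>0,
\]
and in particular $\liminf_{n}\operatorname{Var}\sigma(\hat F^n_t(x_\star))>0$;
\item almost surely, the sequence $(\hat F^n_t(x_\star))_{n\geq1}$ is bounded and does not converge.
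\end{enumerate}
\end{theorem}

The time interval in Theorem~\ref{thm:DD}~(iii) is thus optimal. Since $x_\star$ is an atom, point (i) excludes a deterministic limit pointwise, in $L^2(\P_X)$, weakly, or in $\P_X$-measure. It does so along every subsequence, and also for deterministic approximations that depend on $n$. Point (ii) and Proposition~\ref{prop:compact} show that the population equation has distinct pointwise solutions which agree up to $\tmax$. A single growing sample comes close to at least two of them infinitely often.

\begin{remark}
The proof uses an event of probability bounded away from zero on which the rarest observed points, a bounded number of observations in all, have slightly unbalanced labels. The resulting imbalance in $\P_n$ has order $1/n$. It nevertheless prevails over the fluctuations of order $n^{-1/2}$ at the frequent points, and it decides which of two symmetric atoms gets the larger prediction.
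\end{remark}

\begin{remark}
The results are qualitative, and we have not tried to obtain realistic constants. Theorem~\ref{thm:main} is proved for stumps only. We do not know whether explosion can occur when $p\leq2$, or when $X$ has a density bounded above and below.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\subsection{Two facts about softmax gradient trees}

Given a cell, the selected split has density $G(\Delta)$ with respect to the law of one proposal, where $\Delta$ is its score,
\[
G(\Delta)=K\,\E\bigg[\frac{e^{\beta\Delta}}{e^{\beta\Delta}+e^{\beta\Delta_2}+\dots+e^{\beta\Delta_K}}\bigg],
\]
and $\Delta_2,\dots,\Delta_K$ are the scores of independent proposals. The function $G$ depends on the cell, on $\mu$ and on $F$. It always satisfies $0\leq(\log G)'\leq\beta$. Both of our examples put nearly all the mass on one point, which makes $G$ almost constant.

\begin{lemma}\label{lem:anchor}
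Let $\rho\leq1/20$. Suppose that a point $o$ satisfies $\mu(x=o)\geq1-\rho$ and $|\mu(y=1\mid x=o)-\frac12|\leq\rho$. Then, along the solution of \eqref{eq:ode}, $|F_t(o)|\leq14\rho$, every set $A$ has $|R(A)|\leq\rho$, every set containing $o$ has $H(A)\geq1/5$, and every split has $|\log G(\Delta)|\leq2\beta\rho$.
\end{lemma}

\begin{proof}
If $o\notin A$, then $|R(A)|\leq M(A)\leq\rho$. Otherwise use $R(A)=-R(A^c)$. Taking $A=\{o\}$ gives $|\sigma(F_t(o))-\frac12|\leq3\rho$, whence $\sigma'(F_t(o))\geq0.22$ and the bounds on $F_t(o)$ and $H$. Finally $R(A)^2/M(A)\leq\rho$ for every $A$, so all scores lie in $[0,2\rho]$.
\end{proof}

The next lemma, proved in Appendix~\ref{sec:app}, will show that on a small support a deep tree acts essentially as a stump.

\begin{lemma}\label{lem:faces}
Let $x\in[\frac12,\frac34]^p$ and $0<r\leq\zeta<\frac14$. Under $Q_0$, the probability that the leaf containing $x$ has one face within distance $r$ of $x$, and another face within distance $\zeta$, is at most $d\,4^d\,r\,(4\zeta)^{1/4}$.
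\end{lemma}

\subsection{The distribution of Theorem~\ref{thm:main}}\label{sec:construction}

\textbf{Parameters}. We choose, in this order: a large universal integer $N$, with $p_0=4N+1$; a small $q>0$ depending on $N$; constants $T$ and $\Lambda$ depending on $N,q,p,D$, specified in Section~\ref{sec:descent}; and $\eps>0$, small in terms of all of these and of $\beta$. The constants implicit in $O(\cdot)$ and $\asymp$, as well as $C_0,C_1,C_2$, are \emph{universal}. The letter $\Theta$ stands for a positive quantity $\asymp1$, which may change at each occurrence. Set
\[
u_k=q^{1+\lceil k/2\rceil}\quad(k\geq-2),\qquad
\pi_k=\frac{1-q}{p}\,q^{\lceil k/2\rceil}\quad(k\geq-1),\qquad
m_k=\eps^{k+1}\quad(k\geq0).
\]
Throughout, $r,s\in\{1,\dots,N\}$, $\tau\in\{+,-\}$, and $\equiv$ is congruence modulo $2$.

\textbf{Support}. Index $4N+1$ of the coordinates by $0$ and by the triples $(i,r,\tau)$ with $i\in\mathbb Z/2\mathbb Z$. In the following list, every coordinate that is not mentioned equals $q$.
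\begin{itemize}
\item The \emph{anchor} $o$ has coordinate $0$ equal to $1$.
\item The \emph{site} $x_0$ of level $0$ has all its coordinates equal to $q$.
\item The \emph{site} $x_{k,r,\tau}$ of level $k\geq1$ has its two coordinates $(k,r,\pm)$ equal to $u_k$, and its $N$ coordinates $(k-1,s,\tau)$, $1\leq s\leq N$, equal to $u_{k-1}$. If $k$ is even, its coordinate $0$ equals $1$.
\end{itemize}
The points $x_{1,r,+}$ and $x_{1,r,-}$ coincide. Under any law, we regard them as two sites sharing the mass of each label equally.

\textbf{Masses and labels}. Under $\P$, each site of level $k$ has mass $m_k$. Its majority label is $1$ for even $k$ and $0$ for odd $k$, and the minority label has conditional probability $\eps$. The anchor carries the remaining mass and a fair label. We take $x_\star=x_{2,1,+}$.

The Bayes predictor takes the three values $0$ and $\pm\log((1-\eps)/\eps)$ on sets at positive distance from each other, so it has a $C^\infty$ version. Exchanging the coordinates $(i,r,+)$ and $(i,r,-)$ for all $i,r$ preserves $\P$ and exchanges $x_{k,r,+}$ with $x_{k,r,-}$. Consequently,
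\begin{equation}\label{eq:symmetry}
\hat F^n_t(x_{2,1,+})\quad\text{and}\quad\hat F^n_t(x_{2,1,-})\quad\text{have the same law.}
\end{equation}

Here is an informal description of the dynamics. The leaves that correct the errors at level $k$ push the lighter sites of level $k+1$ in the wrong direction. Each site is pushed by $N$ leaves and corrected by two, so the speeds are multiplied by about $N/2$ at each level, and all levels are reached in finite time. Moreover, of two twin sites $x_{k,r,\pm}$, the one with the larger error contributes less to the denominator $H$ of the leaves that push it, and is therefore pushed harder. The symmetric solution is thus unstable, at a rate that grows geometrically with $k$.

\subsection{Explicit formulas for the dynamics}

The following class contains $\P$ and the empirical laws that we shall use.

\begin{definition}
A law $\mu$ is \emph{admissible with last level} $\ell\in\{2,4,6,\dots\}\cup\{\infty\}$ if it is carried by $o$ and the sites of level at most $\ell$, if $|\mu(y=1\mid x=o)-\frac12|\leq\eps$, and if each site $x$ of level $k\leq\ell$ has mass $\mu_x\in[m_k/2,2m_k]$ and a minority label of conditional probability $\nu_x\leq2\eps$.
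\end{definition}

Let $d=1$ and let $F_t$ solve \eqref{eq:ode} for an admissible $\mu$. All levels are understood to be at most $\ell$. Lemma~\ref{lem:anchor} applies with $\rho=3\eps$.

Let $A_0$ be the set of sites whose coordinate $0$ equals $q$. It consists of $x_0$ and the sites of odd level. For $k\geq1$, let $A_{k,r,\tau}$ be the set of sites whose coordinate $(k,r,\tau)$ is at most $u_k$:
\[
A_{k,r,\tau}=\{x_{j,r,\pm}:j\geq k,\ j\equiv k\}\cup\{x_{j,s,\tau}:j>k,\ j\not\equiv k,\ 1\leq s\leq N\}.
\]
A stump that does not divide the support vanishes on it, since $R([0,1]^p)=0$. Any other stump has one of these sets as its lower leaf, and a given set $A$ with index $k$ is proposed with probability $(u_{k-2}-u_k)/p=\pi_k$. Define its \emph{speed} and \emph{displacement} by
\begin{equation}\label{eq:speed}
\begin{aligned}
v_A&=\pi_k\,G\Big(\frac{R(A)^2}{M(A)(1-M(A))}\Big)\,(-1)^kR(A)\Big(\frac1{H(A)}+\frac1{H(A^c)}\Big),\\
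\phi_A(t)&=\int_0^tv_A.
\end{aligned}
\end{equation}
We abbreviate these to $v_0,\phi_0,v_{k,r,\tau},\phi_{k,r,\tau}$. At a site $x$, the difference $F_t(x)-F_t(o)$ is the sum of $(-1)^k\phi_A$ over the sets containing $x$. Thus $\phi_0=F_t(x_0)-F_t(o)$, and the \emph{error} $z_{k,r,\tau}=(-1)^{k+1}(F_t(x_{k,r,\tau})-F_t(o))$ satisfies
\begin{equation}\label{eq:z}
z_{k,r,\tau}=\sum_{\substack{0\leq j<k\\ j\not\equiv k}}\sum_s\phi_{j,s,\tau}-\sum_{\substack{1\leq j\leq k\\ j\equiv k}}(\phi_{j,r,+}+\phi_{j,r,-}),
\end{equation}
where $\sum_s\phi_{0,s,\tau}$ is read as $\phi_0$. For $k\geq1$, put
\[
Z_{k,r}=\min_\tau z_{k,r,\tau},\qquad h_{k,r}=m_ke^{-Z_{k,r}},\qquad w_{k,r}=\pi_ke^{Z_{k,r}},\qquad S_k=\sum_rw_{k,r}.
\]
By convention $Z_{0,r}=Z_{-1,r}=0$ and $w_{0,r}=w_{-1,r}=S_0=\pi_0$. We call a time \emph{regular} if, for all $k\geq1$ and all $r,s$,
\begin{equation}\label{eq:regular}
-1\leq\phi_0\leq\Lambda,\qquad Z_{k,r}\geq-1,\qquad Z_{k+1,s}\geq Z_{k,r}-\Lambda.
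\end{equation}

\begin{lemma}\label{lem:speeds}
At a regular time, the set $A=A_{k,r,\tau}$ has $M(A)\asymp(-1)^kR(A)\asymp m_k$ and $H(A)\asymp h_{k,r}$. Moreover, there is a universal $C_0\geq1$ such that $v_0/S_0$ and all the ratios $v_{k,r,\tau}/w_{k,r}$ lie in $[1/C_0,C_0]$.
\end{lemma}

\begin{proof}
For a site $x$ of level $j$, let $\bar z=(-1)^{j+1}F_t(x)$. For $j\geq1$, this differs from the error by $O(\eps)$. The site contributes
\begin{equation}\label{eq:contrib}
(-1)^j\mu_x(\sigma(\bar z)-\nu_x)\ \text{ to }R,\qquad \mu_x\sigma'(\bar z)=\mu_xe^{-\bar z}\sigma(\bar z)^2\ \text{ to }H.
\end{equation}
For $j\geq1$ we have $\sigma(\bar z)-\nu_x\in[\frac14,1]$. Hence the two sites of level $k$ in $A$ give the stated orders. The deeper sites change them by a relative amount $O(N\eps e^\Lambda)$, because
\begin{equation}\label{eq:hdecay}
h_{j,s}\leq(\eps e^\Lambda)^{j-k}h_{k,r},\qquad j>k.
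\end{equation}
In $A_0$, the sites other than $x_0$ have total mass $O(N\eps^2)$. As $\eps\to0$, we get $R(A_0)/H(A_0)=1+e^{-\phi_0}+o(1)$, uniformly in $\phi_0\in[-1,\Lambda]$. The bounds on the speeds now follow from \eqref{eq:speed}, since $G\asymp1$ and $H(A)\leq3\eps\leq H(A^c)$ by Lemma~\ref{lem:anchor}.
\end{proof}

\subsection{Biased samples}

Let $\omega=\eps^{1/3}$. For a finite even $\ell\geq2$, let $\P^{(\ell)}$ be obtained from $\P$ by raising the conditional probability of the minority label to $\eps+\eps^3$ at the $N$ sites $x_{\ell,r,+}$.

\begin{definition}
An admissible law $\mu$ with finite last level $\ell$ is \emph{biased} if, for each site $x$ of level $i\leq\ell$ and each label $y$,
\[
|\mu(x,y)-\P^{(\ell)}(x,y)|\leq m_i\gamma_i,\qquad\text{where }\gamma_i=\eps^4\omega^{\ell-i}.
\]
\end{definition}

\begin{lemma}\label{lem:biased}
There are even integers $\ell_n\to\infty$ such that
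\[
\liminf_{n\to\infty}\mathbb P(\P_n\text{ is biased with last level }\ell_n)>0.
\]
\end{lemma}

The proof is in Appendix~\ref{sec:app}.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:explosion}}

This proof uses a simpler distribution than that of Section~\ref{sec:construction}, and its notation is local.

\emph{Step 1: the support.} Let $\zeta<1/4$. Write $\langle i_1,i_2,i_3\rangle$ for the point whose $l$th coordinate is $\frac12+\zeta2^{-i_l}$ for $l\leq3$, and $\frac12$ for $l>3$. Set $x_0=\langle0,0,0\rangle$ and, for $k\geq1$,
\[
x_{3k-2}=\langle k,k-1,k-1\rangle,\qquad x_{3k-1}=\langle k,k,0\rangle,\qquad x_{3k}=\langle k,0,k\rangle.
\]
The nonempty subsets of these points that are cut out by a coordinate half-space and avoid $x_0$ are
\begin{gather*}
B_{3k-2}=\{x_j:j\geq3k-2\},\\
B_{3k-1}=\{x_{3i-1},x_{3i+1}:i\geq k\},\qquad B_{3k}=\{x_{3i},x_{3i+1}:i\geq k\}.
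\end{gather*}
Say that $x_j$ \emph{heads} a set if it is the point of least index in that set. Thus $x_j$ heads $B_j$. For $j\geq1$, let $Q_j$ be the $Q_0$-probability that $x_j$ heads its leaf. Let $Q'_j$ be the probability that, in addition, this leaf meets the support in a set other than $B_j$. Write $k=\lceil j/3\rceil$. For $\zeta$ small, we claim that
\begin{equation}\label{eq:Q}
Q_j\geq2^{-k}\zeta(4dp)^{-d},\qquad Q_j'\leq Q_j/1000.
\end{equation}
For the first bound, let the first split cut out $B_j$, which has probability $2^{-k}\zeta/p$. Then let the $i$th subsequent split of the cell of $x_j$ use the same coordinate, with a threshold in $(\frac{i-1}{4d},\frac i{4d})$. For the second bound, note that $x_j$ is within $\ell^\infty$-distance $r=2^{1-k}\zeta$ of a point of smaller index. So if $x_j$ heads its leaf, some face is within $r$ of $x_j$. If no other face is within $\zeta$, the leaf meets the support as a half-space does, hence in $B_j$. Lemma~\ref{lem:faces} gives $Q'_j\leq d\,4^d2^{1-k}\zeta(4\zeta)^{1/4}$, and we fix $\zeta$ so that \eqref{eq:Q} holds.

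\emph{Step 2: the weights and the law.} For $j=3k-2$, put $s_j=1$ and $c_j=\frac32(\frac34)^k$. For $j\in\{3k-1,3k\}$, put $s_j=-1$ and $c_j=(\frac34)^k$. Let $\gamma=-\sum_{j\geq1}s_jc_j\delta_{x_j}$. Summing geometric series, $s_j\gamma(B_j)$ equals $2(\frac34)^k$ in the first case and $\frac12(\frac34)^k$ in the second. Hence
\begin{equation}\label{eq:gamma}
s_j\gamma(B_j)\geq\tfrac12(\tfrac34)^k,\qquad|\gamma(A)|\leq14(\tfrac34)^k\quad\text{if $x_j$ heads }A,
\end{equation}
and the second bound also holds for $j=0$. Define $Z_j>1$ by $Q_j(1+e^{Z_j})=20^j$. By \eqref{eq:Q}, $Z_j$ grows at most linearly, so $\bar\Gamma=\sum_jc_jZ_j$ is finite. Let $T=32(\bar\Gamma+2)/Q_1$.

For $j\geq1$, give $x_j$ the label $(1+s_j)/2$ and a mass $m_j>0$, where
\begin{equation}\label{eq:masses}
\sum_{i>j}m_i\leq\tfrac14m_j\,\sigma'(5\cdot20^jT+1),\qquad\sum_{j\geq1}m_j=\rho.
\end{equation}
Give $x_0$ mass $1-\rho$ and a fair label. By Lemma~\ref{lem:anchor}, we may take $\rho$ so small that $|\hat F_0|\leq1/14$, that the leaf containing $x_0$ always has absolute value at most $Q_1/1000$, and that the law of the splits always has a density in $[\frac12,2]$ with respect to $Q_0$.

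\emph{Step 3: an upper bound on the errors.} Suppose that $\tmax>T$, and let $z_j=-s_j\hat F_t(x_j)$. The point $x_j$ contributes $s_jm_j\sigma(z_j)$ to $R$ and $m_j\sigma'(z_j)$ to $H$. We have $\sigma\geq\sigma'$ and $\sigma(z)/\sigma'(z)=1+e^z$. By \eqref{eq:masses}, as long as $|z_j|\leq5\cdot20^jT+1$, every leaf $A$ headed by $x_j$ therefore satisfies
\begin{equation}\label{eq:head}
\tfrac12(1+e^{z_j})\leq s_jR(A)/H(A)\leq2(1+e^{z_j}).
\end{equation}
We show by induction on $j$ that \eqref{eq:head} and $z_j\leq Z_j$ hold on $[0,T]$. A leaf containing $x_j$ is headed by some $x_i$ with $i\leq j$. The leaves with $i<j$ contribute to $\dot z_j$ at most $1+4\sum_{1\leq i<j}20^i<20^j/4$ in absolute value. While \eqref{eq:head} holds, the others contribute between $-4Q_j(1+e^{z_j})$ and $-\frac14Q_j(1+e^{z_j})$. So $\dot z_j<0$ when $z_j=Z_j$, which gives $z_j\leq Z_j$ and then $|\dot z_j|\leq5\cdot20^j$. It follows that $|z_j|$ cannot reach $5\cdot20^jT+1$ by time $T$, and the induction is complete.

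\emph{Step 4: the contradiction.} Let $\Gamma(t)=\int\hat F_t\,\rmd\gamma=\sum_jc_jz_j$. Then $\Gamma(0)\geq-1$ and $\Gamma(T)\leq\bar\Gamma$. On $[0,T]$ the leaf values are bounded, so $\dot\Gamma$ is the expectation of $\sum_A\gamma(A)R(A)/H(A)$, the sum running over the leaves. By \eqref{eq:Q}, \eqref{eq:gamma} and \eqref{eq:head}, the leaves headed by $x_j$, $j\geq1$, contribute at least
\[
(1+e^{z_j})(\tfrac34)^k\big[\tfrac18(Q_j-Q'_j)-56Q'_j\big]\geq(\tfrac34)^kQ_j/16.
\]
The leaf of $x_0$ contributes at least $-14Q_1/1000$. Keeping only this term and the term $j=1$, we get $\dot\Gamma\geq Q_1/32$. Thus $\Gamma(T)\geq\bar\Gamma+1$, a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:compact}}

Almost surely $\P_n\to\P$ in total variation, since $\P$ is discrete. The training error is at most $\log2$, and $\max_yL(y,z)\geq|z|$. Hence, for each $x\in\mathcal X$ and all large $n$,
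\[
\sup_{t\geq0}|\hat F^n_t(x)|\leq\frac{\log2}{\min_y\P_n(x,y)},\qquad
\Big|\frac{\rmd}{\rmd t}\hat F^n_t(x)\Big|\leq\frac1{\P_n(X=x)\,\sigma'(\hat F^n_t(x))}.
\]
Relative compactness follows from the Arzel\`a--Ascoli theorem and a diagonal argument. Along a convergent subsequence, $M(A)$, $R(A)$ and $H(A)$ converge for every $A$ and $t$, because $\sigma$ and $\sigma'$ are bounded. So do the scores and the values of the leaves containing a given atom. The densities $G(\Delta)$, which are bounded by $K$, converge as well. Dominated convergence lets us pass to the limit in the integral equation. Theorem~\ref{thm:DD}~(iii) identifies the limit before $\tmax$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We return to the notation of Section~\ref{sec:prelim}. We first follow the cascade from level $0$ to the last level. We then follow the asymmetry back from the last level to level $2$.

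\subsubsection{The cascade}\label{sec:descent}

Define
\[
a=\frac1{16C_0^2},\quad b=2C_0^2,\quad L_0=4C_0\log\frac1q,\quad T_0=\frac{2L_0}{\pi_0},\quad T=T_0+D,
\]
and assume $aN\geq2$. Let $\xi_{k,r}=w_{k,r}/S_{k-1}$. Level $k\geq1$ is \emph{locked} when $a\leq\xi_{k,r}\leq b$ for all $r$. If levels $1,\dots,k$ are locked, then
\begin{equation}\label{eq:locked}
aN\leq\frac{S_j}{S_{j-1}}\leq bN,\qquad Z_{j,r}\geq\log a+\lceil j/2\rceil\log\frac1q\geq2,\qquad1\leq j\leq k.
\end{equation}
Let $I=[0,T]\cap[0,\tmax(\mu))$ and $t_0=0$, and set
\[
t_k=t_k(\mu)=\inf\{t\in I:\ t\geq t_{k-1},\ \min_r\xi_{k,r}(t)\geq a\}.
\]

\begin{proposition}\label{prop:descent}
For a suitable $\Lambda$ and every admissible $\mu$, all times in $I$ are regular. For every integer $1\leq k\leq\ell$:
\begin{enumerate}[(i)]
\item $t_k\in I$, $\int_{t_{k-1}}^{t_k}S_{k-1}\leq L_0$ and $t_k-t_{k-1}\leq2^{-k}T_0$;
\item level $k$ is locked for $t\geq t_k$, and $\min_r\xi_{k,r}>a$ for $t>t_k$;
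\item $\phi_{k,r,\tau}(t_k)\leq C_1$ for all $r,\tau$.
\end{enumerate}
If $\ell=\infty$, then $\tmax(\mu)=\lim_kt_k\leq T_0$.
\end{proposition}

\begin{proof}
Let $J$ be the set of $t\in I$ such that all times in $[0,t]$ are regular. Steps 1--3 take place in $J$, where the displacements are nonnegative and non-decreasing by Lemma~\ref{lem:speeds}. Write $\bar\phi_j=\max_{r,\tau}\phi_{j,r,\tau}$ and $\bar\phi_0=\phi_0$. By \eqref{eq:z}, for $j\geq1$,
\begin{gather}
-2\bar\phi_j\leq Z_{j,r}-Z_{j-2,r}\leq N\bar\phi_{j-1},\qquad w_{j,r}=q\,e^{Z_{j,r}-Z_{j-2,r}}w_{j-2,r},\label{eq:incr}\\
|Z_{j,r}-Z_{j,s}|\leq|Z_{j-2,r}-Z_{j-2,s}|+2\bar\phi_j.\label{eq:spread}
\end{gather}
Each $Z_{j,r}$ is locally Lipschitz, and its derivative is almost everywhere one of $\dot z_{j,r,\pm}$. Differential inequalities are understood almost everywhere.

\emph{Step 1: the motion of one level.} Suppose that levels $1,\dots,k-1$ are locked. Differentiate \eqref{eq:z} and use Lemma~\ref{lem:speeds} and \eqref{eq:locked}. The positive terms add up to between $S_{k-1}/C_0$ and $2C_0S_{k-1}$. The negative terms with $j<k$ are $O(S_{k-1}/N)$. Hence
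\[
\frac1{C_0}-2C_0\xi_{k,r}-O(1/N)\leq\frac{\dot Z_{k,r}}{S_{k-1}}\leq2C_0-\frac{2\xi_{k,r}}{C_0}.
\]
If $k\geq2$, the same bounds at level $k-1$ give $\frac{\rmd}{\rmd t}\log S_{k-1}=O(S_{k-2})=O(S_{k-1}/N)$. If $k=1$, this derivative vanishes. For $N$ large, we conclude that
\begin{equation}\label{eq:barrier}
\begin{aligned}
\xi_{k,r}\leq2a\ &\Longrightarrow\ \dot Z_{k,r}\geq0\ \text{ and }\ \frac{\rmd}{\rmd t}\log\xi_{k,r}\geq\frac{S_{k-1}}{2C_0},\\
\xi_{k,r}\geq b\ &\Longrightarrow\ \dot\xi_{k,r}<0.
\end{aligned}
\end{equation}

\emph{Step 2: induction on the levels.} Call $J\cap[t_{k-1},t_k]$ \emph{stage $k$}. The induction hypothesis is that, if $t_{k-1}\in J$, then levels $1,\dots,k-1$ are locked from time $t_{k-1}$ on, and
\begin{equation}\label{eq:IH}
\bar\phi_{k-1}(t_{k-1})\leq C_1,\qquad\bar\phi_j(t_{k-1})\leq10^{k-1-j}\quad(j\geq k),
\end{equation}
where $C_1=1+2C_0^2b(2+\log(b/a))$. This is trivial for $k=1$.

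At time $t_{k-1}$ we have $w_{k-2,r}/S_{k-1}\in[a(bN)^{-2},1]$. For $q$ small, \eqref{eq:incr} and \eqref{eq:IH} then give $q^2\leq\xi_{k,r}(t_{k-1})<a$. By \eqref{eq:barrier}, each $\xi_{k,r}$ increases until it reaches $2a$, and afterwards stays in $[2a,b]$. This proves (ii) on $J$. It also shows that the integral of $S_{k-1}$ over stage $k$ is at most $L_0$. As $S_{k-1}\geq2^{k-1}\pi_0$, the stage lasts at most $2^{-k}T_0$.

Next we bound $\bar\phi_k$. Let $t'$ be the first time in the stage at which some $\xi_{k,r}$ equals $a$. Before $t'$ we have $\dot\xi_{k,r}\geq w_{k,r}/(2C_0)$ for all $r$, so that $\bar\phi_k\leq\frac1{10}+2C_0^2a<1$. At time $t'$, \eqref{eq:spread} shows that the numbers $\log\xi_{k,r}$ differ by at most $2+\log(b/a)$. By \eqref{eq:barrier}, the integral of $S_{k-1}$ over the rest of the stage is at most $2C_0(2+\log(b/a))$. Since $v_{k,r,\tau}\leq C_0bS_{k-1}$, we get $\bar\phi_k\leq C_1$ throughout the stage.

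Finally we claim that, throughout the stage,
\begin{equation}\label{eq:deep}
w_{j,r}\leq b\,q^{(j-k)/4}S_{k-1},\qquad\bar\phi_j\leq10^{k-j},\qquad j>k.
\end{equation}
We argue by induction on $j$. From $\bar\phi_{j-1}\leq C_1$ and \eqref{eq:incr}, we get $w_{j,r}\leq q^{1/2}w_{j-2,r}$ for $q$ small. Together with $w_{k-1,r}\leq S_{k-1}$ and $w_{k,r}\leq bS_{k-1}$, this gives the first bound. Integrating it yields $\bar\phi_j\leq10^{k-1-j}+C_0bL_0q^{(j-k)/4}$, which implies the second bound for $q$ small. Thus \eqref{eq:IH} holds for $k+1$.

\emph{Step 3: regularity with a margin.} Clearly $0\leq\phi_0\leq C_0T$ on $J$. Consider a time in stage $k$. We have $Z_{j,r}\geq0$ for $j<k$. The quantity $Z_{k,r}$ is at least $-1/5$ at the start of the stage, does not decrease while $\xi_{k,r}\leq a$, and is positive when $\xi_{k,r}\geq a$. With \eqref{eq:incr} and \eqref{eq:deep}, this gives $Z_{j,r}\geq-\frac15-\frac29>-\frac12$ for all $j$.

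For $1\leq j<k$ we have $w_{j+1,s}\geq q^2S_j\geq q^2w_{j,r}$, so $Z_{j+1,s}\geq Z_{j,r}-2\log(1/q)$. For the remaining levels, note that
\begin{gather*}
w_{k-1,r}/S_{k-1}\in[a/(bN),1],\qquad w_{k,r}/S_{k-1}\in[q^2,b],\\
\sum_{j>k}|Z_{j,r}-Z_{j-2,r}|\leq(N+2)(C_1+1).
\end{gather*}
Hence all the $Z_{j,r}$ with $j\geq k-1$ lie in an interval whose length depends only on $N$ and $q$. Altogether, $Z_{j+1,s}\geq Z_{j,r}-\Lambda_0$ for all $j\geq1$, with $\Lambda_0=\Lambda_0(N,q)$. The same bounds hold after $t_\ell$ when $\ell$ is finite. When $\ell=\infty$, no time in $J$ can follow all the $t_k$, since by \eqref{eq:locked} the function $F_t$ would be unbounded.

Take $\Lambda=\Lambda_0+C_0T+1$. Then \eqref{eq:regular} holds on $J$ with a margin of $1/2$. Since $t\mapsto F_t$ is continuous in the supremum norm, $J$ is open and closed in $I$, and $J=I$.

\emph{Step 4: every stage ends.} If stage $k$ did not end in $I$, we would have $\sup I\leq T_0<T$, and so $\tmax(\mu)\leq T_0$. But on stages $1,\dots,k$, the sum of all the speeds is bounded, by \eqref{eq:locked} and \eqref{eq:deep}. Hence $F_t$ would be uniformly bounded on the atoms up to $\tmax(\mu)$, which is impossible. This proves (i)--(iii). If $\ell=\infty$, Step 3 shows that $\sup I=\lim_kt_k\leq T_0<T$, which gives the last assertion.
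\end{proof}

\subsubsection{An inequality for the asymmetries}

In the rest of the proof, $\mu$ is a biased empirical law, so that $I=[0,T]$. Unless stated otherwise, the indices $i,j,k$ are even and lie in $[2,\ell]$. By \eqref{eq:z}, the \emph{asymmetry} $\delta_k=z_{k,r,+}-z_{k,r,-}$ does not depend on $r$, and
\begin{equation}\label{eq:delta}
\dot\delta_k=\sum_{j\leq k}E_j,\qquad\text{where }E_j=\sum_s(v_{j-1,s,+}-v_{j-1,s,-}).
\end{equation}
Let $\psi(\delta)=\max(-1,\min(\delta,1))$ and $\lambda_j=\eps S_{j-1}$.

\begin{lemma}\label{lem:asym}~
\begin{enumerate}[(i)]
\item For all $j$, we have $|\delta_j(t_\ell)|\leq\eps^{7/2}\omega^{\ell-j}$.
\item On $[t_\ell,T]$, we have
\begin{equation}\label{eq:key}
E_j\geq\lambda_j\Big[\sum_{i\geq j}\alpha_{j,i}\,\psi(\delta_i)+\eps^3\1_{j=\ell}-\eps^{7/2}\omega^{\ell-j}\Big],
\end{equation}
where the time-dependent coefficients satisfy $C_2^{-1}\eps^{4(i-j)/3}\leq\alpha_{j,i}\leq C_2\,\eps^{i-j}$ for a universal $C_2\geq2$.
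\end{enumerate}
\end{lemma}

\begin{proof}
Fix $j$ and $s$. Let $M_\pm$, $R_\pm$, $H_\pm$ be the values of $M$, $-R$, $H$ on $A_{j-1,s,\pm}$. By \eqref{eq:speed}, $v_{j-1,s,\pm}=\pi_{j-1}\exp\Psi(M_\pm,R_\pm,H_\pm)$, with the same function
\[
\Psi(M,R,H)=\log G\Big(\frac{R^2}{M(1-M)}\Big)+\log R+\log\frac{H_{\rm tot}}{H(H_{\rm tot}-H)}
\]
for both signs, where $H_{\rm tot}=H([0,1]^p)$. On the segment between the two triples, Lemmas~\ref{lem:anchor} and~\ref{lem:speeds} give
\begin{gather*}
-\partial_H\Psi\asymp1/h_{j-1,s},\qquad\partial_R\Psi=1/R+O(\beta)\asymp1/m_{j-1},\\
\partial_M\Psi=O(\beta)=O(1/m_{j-1}).
\end{gather*}
By the mean value theorem,
\begin{equation}\label{eq:mvt}
\frac{v_{j-1,s,+}-v_{j-1,s,-}}{w_{j-1,s}}=\Theta\,\frac{H_--H_+}{h_{j-1,s}}+\Theta\,\frac{R_+-R_-}{m_{j-1}}+O\Big(\frac{|M_+-M_-|}{m_{j-1}}\Big).
\end{equation}
The two sets differ only through the twins $x_{i,r,\pm}$ with $i\geq j$ even. Write $\bar z_\pm=-F_t(x_{i,r,\pm})$, so that $\bar z_+-\bar z_-=\delta_i$. Since $|\sigma''(u)|\leq\sigma'(u)\leq e^{-u}$, the increments of $\sigma$ and $\sigma'$ between $\bar z_-$ and $\bar z_+$ are $O(e^{-Z_{i,r}}|\psi(\delta_i)|)$. By \eqref{eq:contrib} and the definition of a biased law, one pair of twins contributes
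\begin{equation}\label{eq:pair}
\begin{aligned}
m_i\big(\sigma'(\bar z_-)-\sigma'(\bar z_+)\big)+O(h_{i,r}\gamma_i)\quad&\text{to }H_--H_+,\\
m_i\eps^3\1_{i=\ell}+O(h_{i,r}|\psi(\delta_i)|)+O(m_i\gamma_i)\quad&\text{to }R_+-R_-,\\
O(m_i\gamma_i)\quad&\text{to }M_+-M_-.
\end{aligned}
\end{equation}

(i) From \eqref{eq:hdecay}, \eqref{eq:mvt} and \eqref{eq:pair},
\[
|E_j|\leq O(N)\,S_{j-1}\sum_{i\geq j}(\eps e^\Lambda)^{i-j+1}\big(|\delta_i|+\eps^3\omega^{\ell-i}\big).
\]
Moreover $\int_0^{t_\ell}S_{j-1}\leq NC_0C_1+2L_0$. Indeed, up to time $t_{j-1}$ we use Proposition~\ref{prop:descent}~(iii), and on the later stages we use Proposition~\ref{prop:descent}~(i) with the geometric growth in \eqref{eq:locked}. Let $W=\max_i\sup_{t\leq t_\ell}\omega^{i-\ell}|\delta_i(t)|$, which is finite. Integrate \eqref{eq:delta} and use $\eps e^\Lambda/\omega\leq\frac12$ and $\omega\leq\frac12$. This gives $W\leq C'\eps(W+\eps^3)$, where $C'$ depends only on $N,q,\Lambda$. Hence $W\leq\eps^{7/2}$ for $\eps$ small.

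(ii) After $t_\ell$ all levels are locked. Then $\bar z_\pm\geq1$ by \eqref{eq:locked}, and $-\sigma''(u)\asymp e^{-u}$ for $u\geq1$. So the first term in \eqref{eq:pair} equals $\Theta h_{i,r}\psi(\delta_i)$. In \eqref{eq:mvt} it absorbs the term $O(h_{i,r}|\psi(\delta_i)|)$ of the second line, because $h_{j-1,s}/m_{j-1}\leq q/a$ is small.

For $k\geq1$ of either parity, locking gives
\[
\frac{h_{k+1,r}}{h_{k,s}}=\eps\,\frac{\pi_{k+1}}{\pi_k}\,\frac{w_{k,s}}{w_{k+1,r}}\asymp
\begin{cases}\eps/N&\text{if $k$ is odd},\\ \eps q/N&\text{if $k$ is even}.\end{cases}
\]
In particular these ratios lie in $[\eps^{4/3},\eps]$. We obtain
\[
E_j=\sum_{i\geq j}\sum_{r,s}w_{j-1,s}\Big[\Theta\,\frac{h_{i,r}}{h_{j-1,s}}\,\psi(\delta_i)+\eps^{i-j+1}\big(\Theta\eps^3\1_{i=\ell}+O(\gamma_i)\big)\Big].
\]
Here $h_{j,r}/h_{j-1,s}\asymp\eps/N$ and $h_{i,r}/h_{j,r}\in[\eps^{4(i-j)/3},\eps^{i-j}]$. Summing over $r$ and $s$ gives the coefficients $\lambda_j\alpha_{j,i}$. The terms in $\eps^3$ are nonnegative, and for $j=\ell$ they add up to $\Theta N\eps^3\lambda_\ell\geq\eps^3\lambda_\ell$. The remainder is $O(N\lambda_j\gamma_j)$, which is at most $\lambda_j\eps^{7/2}\omega^{\ell-j}$ in absolute value.
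\end{proof}

\subsubsection{Amplification of the asymmetry}

\begin{proposition}\label{prop:ascent}
For every $\eta>0$ there are $c_\eta>0$ and $\ell_\eta$ such that every biased empirical law with last level $\ell\geq\ell_\eta$ satisfies $\delta_2(t)\geq c_\eta$ for $t_\ell+\eta\leq t\leq T$.
\end{proposition}

\begin{proof}
Let $g=(aN)^2$, and take $N$ large enough that $g\geq72C_2^2$. On $[t_\ell,T]$ we have $\lambda_{j-2}\leq\lambda_j/g$ and $\lambda_j\geq\eps\pi_02^{j-1}$. Set $\theta_k=\eps^{7/2}\omega^{(\ell-k)/2}$ and $\delta_0=0$. Let $\tilde t_{\ell+2}=t_\ell$, and let $\tilde t_k$ be the first time in $[\tilde t_{k+2},T]$ at which $\delta_k\geq1$, or $\infty$ if there is none. We prove by downward induction on $k$ that, if $\tilde t_{k+2}\leq T$, then
\begin{equation}\label{eq:IH2}
\delta_i\geq1\ \text{ on }[\tilde t_{k+2},T]\quad(i>k),\qquad\delta_j(\tilde t_{k+2})\geq-\theta_k\omega^{k-j}\quad(j\leq k).
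\end{equation}
For $k=\ell$ this is Lemma~\ref{lem:asym}~(i). Assume \eqref{eq:IH2}, and define on $[\tilde t_{k+2},T]$
\[
U(t)=\max\Big(1,\ \max_{j\leq k}\frac{-\delta_j(t)}{\theta_k\omega^{k-j}}\Big),
\]
so that $U(\tilde t_{k+2})=1$. For $j\leq k$, the last term in the bracket of \eqref{eq:key} is at most $\theta_k\omega^{k-j}$ in absolute value. Dropping the nonnegative terms gives $E_j\geq-3C_2U\lambda_j\theta_k\omega^{k-j}$. By \eqref{eq:delta},
\begin{equation}\label{eq:neg}
\dot\delta_j\geq-\frac{6C_2}{g}\,U\lambda_k\theta_k\omega^{k-j},\qquad j\leq k-2.
\end{equation}

\emph{Growth of $\delta_k$.} Consider the times $t\leq\min(\tilde t_k,T)$ up to which $U\leq\omega^{-2}$. For them, \eqref{eq:neg} gives $\dot\delta_{k-2}\geq-\lambda_k\theta_k$. The bracket of \eqref{eq:key} for $j=k$ contains a term at least equal to $\eps^3$. This is explicit if $k=\ell$; otherwise it is $\alpha_{k,k+2}\psi(\delta_{k+2})\geq\eps^{8/3}/C_2$. Therefore, when $-\theta_k\leq\delta_k\leq1$,
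\[
\dot\delta_k\geq\lambda_k\big[\alpha_{k,k}\delta_k+\eps^3-2\theta_k\big]\geq\frac{\lambda_k}{C_2}(\delta_k+\eps^3),
\]
where we used $\theta_k\leq\eps^{7/2}$. Since $\delta_k+\eps^3$ starts above $\eps^3/2$, the function $\delta_k$ increases until it reaches $1$, and
\begin{equation}\label{eq:clock}
\int_{\tilde t_{k+2}}^t\lambda_k\leq C_2\log(4\eps^{-3})\leq4C_2\log(1/\eps).
\end{equation}

\emph{Control of the levels $j<k$.} For the same times, \eqref{eq:neg} and $\delta_k\geq-\theta_k$ give $U(t)\leq1+(6C_2/g)\int_{\tilde t_{k+2}}^t\lambda_kU$. By Gr\"onwall's lemma and \eqref{eq:clock},
\[
U(t)\leq\eps^{-24C_2^2/g}\leq\omega^{-1}.
\]
So $U$ never reaches $\omega^{-2}$, and all these estimates hold up to $\min(\tilde t_k,T)$. As $\omega^{-1}\theta_k\omega^{k-j}=\theta_{k-2}\omega^{k-2-j}$, the second part of \eqref{eq:IH2} holds for $k-2$.

\emph{Persistence.} Suppose that $\delta_k\geq1$ at some time in $[\tilde t_{k+2},T]$. Then \eqref{eq:key} gives $E_k\geq\lambda_k/(2C_2)$. It also gives $E_j\geq-3C_2\lambda_j$ for $j<k$, because $|\psi|\leq1$. Thus
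\[
\dot\delta_k\geq\lambda_k\Big(\frac1{2C_2}-\frac{6C_2}g\Big)>0.
\]
Hence $\delta_k\geq1$ on $[\tilde t_k,T]$, and the induction is complete.

By \eqref{eq:clock}, step $k$ lasts at most $C_\eps2^{-k}$, where $C_\eps=8C_2\log(1/\eps)/(\eps\pi_0)$. Fix an even $k$, depending on $\eta$ but not on $\ell$, such that $2C_\eps2^{-k}\leq\eta/2$. If $\ell\geq k$ and $t_\ell+\eta\leq T$, then $\tilde t_k\leq t_\ell+\eta/2$. On $[\tilde t_k,T]$ we have $\delta_k\geq1$, and the estimates of the later steps give $\delta_j\geq-\theta_k$ for all $j$. On that interval, \eqref{eq:key} yields
\[
\dot\delta_2=E_2\geq\lambda_2\big[C_2^{-1}\eps^{4k/3}-3C_2\theta_k\big].
\]
Finally $\lambda_2\geq\eps\pi_0$, $\delta_2(\tilde t_k)\geq-\theta_k$, and $\theta_k\to0$ as $\ell\to\infty$. The result follows with $c_\eta=\eta\,\pi_0\,\eps^{1+4k/3}/(8C_2)$.
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
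The law $\P$ is admissible with $\ell=\infty$, so $\tmax\leq T_0$ by Proposition~\ref{prop:descent}. Fix $t\in(\tmax,\tmax+D]$, so that $t\leq T$, and let $\eta=(t-\tmax)/2$.

We first locate the end of the empirical cascade. Choose $k$ with $2^{-k}T_0\leq\eta$, and $t'\in(t_k(\P),\tmax)$. At time $t'$, the population solution has $\xi_{j,r}>a$ for all $r$ and all $1\leq j\leq k$, of either parity. These ratios are continuous functions of finitely many values of the predictor. By Theorem~\ref{thm:DD}~(iii), the same inequalities hold for $\hat F^n_{t'}$ with probability tending to one. Let $\Omega_n$ be the event that they hold and that $\P_n$ is biased with last level $\ell_n$. By Lemma~\ref{lem:biased}, $\liminf_n\mathbb P(\Omega_n)>0$. On $\Omega_n$, for large $n$, we have $t_k(\P_n)\leq t'$, and Proposition~\ref{prop:descent}~(i) gives
\[
t_{\ell_n}(\P_n)\leq t'+2^{-k}T_0\leq t-\eta.
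\]

Proposition~\ref{prop:ascent} now gives $\delta_2(t)\geq c_\eta$ on $\Omega_n$ for large $n$. Since levels $1$ and $2$ are locked, we also have $2\leq Z_{2,1}(t)\leq\log(b^2N/q)$. Hence there is $c>0$, independent of $n$, such that on $\Omega_n$
\[
\big|\sigma(\hat F^n_t(x_{2,1,+}))-\sigma(\hat F^n_t(x_{2,1,-}))\big|\geq2c.
\]
Whatever $z\in\mathbb R$, one of these two numbers is at distance at least $c$ from $z$. By \eqref{eq:symmetry},
\[
\mathbb P\big(|\sigma(\hat F^n_t(x_\star))-z|\geq c\big)\geq\tfrac12\mathbb P(\Omega_n),
\]
which proves (i).

Boundedness in (ii) follows from Proposition~\ref{prop:compact}. The upper and lower limits of $\hat F^n_t(x_\star)$ are unchanged by finite permutations of the observations. By the Hewitt--Savage zero--one law, they are almost surely constant. If they were equal, $\hat F^n_t(x_\star)$ would converge in probability to a constant, contradicting (i).
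\end{proof}

\appendix

\section{Proofs related to Section~\ref{sec:prelim}}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:faces}}

Follow the cell containing $x$ through the $d$ splits. The $2p$ distances from $x$ to the faces are initially at least $1/4$. The $i$th split multiplies exactly one of them by a factor $U_i$. Given the past and the face concerned, $U_i$ is uniform on $(0,1)$, so $U_1,\dots,U_d$ are independent.

The length of a side is the sum of two distances, hence at least twice their geometric mean. Before the $i$th split, every side therefore has length at least $\frac12(U_1\cdots U_{i-1})^{1/2}$. Given the past, the $i$th threshold falls within $r$ of $x$ with probability at most $4r(U_1\cdots U_{i-1})^{-1/2}$.

On the event of the lemma, this happens for some $i$, and the other splits bring a different face within $\zeta$. Then $\prod_{j\neq i}U_j\leq4\zeta$. The indicator of this inequality is at most $(4\zeta)^{1/4}\prod_{j\neq i}U_j^{-1/4}$. So the probability is at most
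\[
\sum_{i=1}^d4r(4\zeta)^{1/4}\,\E[U_1^{-3/4}]^{i-1}\,\E[U_1^{-1/4}]^{d-i}\leq d\,4^d\,r\,(4\zeta)^{1/4}.
\]
This proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:biased}}

In this proof the implicit constants may depend on all the parameters, but not on $n$. Let $B=128N\eps^{-8}$. For large $n$, let $\ell=\ell_n$ be the largest even integer with $nm_\ell\geq B$, so that $B\leq nm_\ell<B\eps^{-2}$.

Let $\Omega'_n$ be the event that no observation has level greater than $\ell$, and that each of the $4N$ pairs $(x,y)$ with $x$ of level $\ell$ is observed exactly $\lfloor n\P^{(\ell)}(x,y)\rfloor$ times. The prescribed counts are bounded. The corresponding expected counts are at least $\eps B$, and the total mass of the levels $\geq\ell$ is $O(1/n)$. The multinomial formula then gives $\liminf_n\mathbb P(\Omega'_n)>0$. On $\Omega'_n$ the required bounds hold at level $\ell$, since $1/n\leq m_\ell/B\leq m_\ell\gamma_\ell$.

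Given $\Omega'_n$, the other $n-O(1)$ observations are i.i.d., with law $\P$ conditioned on the anchor and the levels $<\ell$. For a site $x$ of level $i<\ell$ and large $n$, the variable $\P_n(x,y)$ then has mean $\P(x,y)(1+O(1/n))$ and variance at most $2m_i/n$. As $\gamma_i\geq\eps^4n^{-1/3}$, the shift of the mean is at most $m_i\gamma_i/2$. By Chebyshev's inequality,
\[
\mathbb P\big(|\P_n(x,y)-\P(x,y)|>m_i\gamma_i\ \big|\ \Omega'_n\big)\leq\frac8{nm_i\gamma_i^2}\leq\frac{8\,\omega^{\ell-i}}{B\eps^8}.
\]
There are at most $4N$ pairs per level and $\omega\leq1/2$, so these probabilities add up to at most $1/4$. The condition on the anchor holds with conditional probability tending to one. The remaining conditions of admissibility follow from $\gamma_i\leq\eps^4$. Hence, for large $n$, $\P_n$ is biased with probability at least $\mathbb P(\Omega'_n)/2$. \qed

\end{document}
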